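\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Sparse Generalized Eigenvalue Problem:\\ The Price of Conditioning and the Optimal Eigenfactor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse canonical correlation analysis (CCA), discriminant analysis and sufficient dimension reduction all ask for a sparse leading generalized eigenvector of a matrix pair. Existing guarantees are sharp in the sparsity $s$ and the dimension $d$, but not jointly in the eigenvalues and the conditioning of the pair. We give a polynomial-time estimator that succeeds with $n\gtrsim \kappa s^2\log d/\gamma^2$ observations, where $\gamma$ is the relative eigengap and $\kappa$ is a coordinatewise condition number. It needs no initial value and no assumption on the other eigenvectors. The analysis of the usual semidefinite initialization requires $\kappa^2$ in place of $\kappa$. We prove that statistical query algorithms cannot lower the exponent of $\kappa$, already in rank-one Gaussian CCA with known marginal covariances, although exhaustive search detects the signal with a sample size free of $\kappa$. We also determine the minimax rate of sparse CCA for general covariance matrices, with its exact dependence on the two leading canonical correlations and on the condition number, and show that our estimator attains it. This answers a question left open by Tan, Wang, Liu and Zhang.
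\end{abstract}

\section{Introduction}

Many multivariate methods reduce to a generalized eigenvalue problem (GEP)
\[
Av^*=\mu_1Bv^*,
\]
where $A\succeq0$ and $B\succ0$ are $d\times d$ population matrices with generalized eigenvalues $\mu_1>\mu_2\ge\dots\ge\mu_d$. The pair is seen through $n\le d$ observations, and $v^*$ is assumed to have at most $s$ nonzero entries. Two further quantities govern the difficulty of the problem. One is the relative eigengap $\gamma=1-\mu_2/\mu_1$. The other is conditioning. For $M\succ0$ we measure it by
\begin{equation}\label{eq:kappa}
\kappa(M)=\max_jM_{jj}\cdot\max_j(M^{-1})_{jj}\ \le\ \cond(M)=\lambda_{\max}(M)/\lambda_{\min}(M).
\end{equation}
For a correlation matrix, $\kappa(M)$ is the largest variance inflation factor.

Tan, Wang, Liu and Zhang \cite{tan} introduced a general two-stage method for this problem: a semidefinite relaxation supplies an initial value, and the truncated Rayleigh flow refines it. The error is of order $\sqrt{s\log d/n}$ when the gap and the conditioning are constants. When they are not, the guarantees for both stages deteriorate. The relaxation applies an $\ell_1$ penalty of size $\sqrt{\log d/n}$ to the matrix $v^*v^{*T}$, whose $\ell_1$ norm can be as large as $\kappa(B)s$ for standardized variables. Its analysis therefore needs $n\gtrsim\kappa(B)^2s^2\log d/\gamma^2$. The flow is proved to contract only at truncation levels $k\gtrsim s\cond(B)^4/\gamma^2$, and $k$ takes the place of $s$ in the error bound. For sparse CCA, \cite{tan} leaves open the optimal eigenfactor under general covariance matrices. It also asks for a theory in which sparsity is measured by the ratio $\|v^*\|_1/\|v^*\|_\infty$.

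We obtain three results.

First, a polynomial-time estimator recovers $v^*$ as soon as
\begin{equation}\label{eq:n}
n\ \ge\ C\,\frac{\kappa\,s^2\log d}{\gamma^2}.
\end{equation}
Here $\kappa=\kappa(A+\bar\mu B)$ for a tuning parameter $\bar\mu$, and $\kappa\le3\kappa(B)$ if $\mu_1/2\le\bar\mu\le\mu_1$. The estimator has an entrywise error bound, and its first stage requires only $\|v^*\|_1\le s\|v^*\|_\infty$.

Second, consider CCA with leading canonical correlations $\lambda_1>\lambda_2$, where the condition number of $\diag(\Sigma_x,\Sigma_y)$ is at most $\kappa_0$. The minimax rate for the angle to $v^*$ is
\begin{equation}\label{eq:rate}
\psi=\min\Big\{1,\ \sqrt{\kappa_0}\,\varphi\sqrt{\frac{s\log d}{n}}\Big\},
\qquad
\varphi=\frac{\sqrt{(1-\lambda_1^2)(1-\lambda_2^2)}}{\lambda_1-\lambda_2}.
\end{equation}
Our estimator attains this rate under \eqref{eq:n} and a mild bound on $\mu_1/\mu_2$.

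Third, the factor $\kappa$ in \eqref{eq:n} is necessary in two senses. Under the ratio notion of sparsity, every estimator needs \eqref{eq:n}. Under exact sparsity, exhaustive search detects the signal from $O(s\log d/\gamma^2)$ observations. But when $\kappa=s^\alpha$ with $0<\alpha\le0.88$, statistical query algorithms with polynomially many queries need $\kappa^{1-o(1)}s^2/\gamma^2$. For these algorithms, the normalization matrix makes the sparse GEP polynomially harder than sparse PCA.

The algorithm rests on the following observation. The matrix $H=B-A/\mu_1$ is positive semidefinite and annihilates $v^*$. If $j$ indexes the largest entry of $v^*$, then the system $H\theta=e_j$ cannot be solved to sup-norm error below $1/s$. We run an online solver on this system anyway. The solver can fail only by visiting a direction in which $H$ is nearly flat, and any such direction is close to $v^*$. After that direction is deflated, the same solver succeeds for every $j$. It returns an approximate inverse of the \emph{population} matrix, in the sense of a small entrywise residual, even though the exact inverse may be dense. A linear program then gives the sharp rate.

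Several ingredients come from earlier work. The solver uses the exponential potential for Blackwell approachability \cite{blackwell,cbl}. Stochastic gradients for a shifted matrix are used in \cite{garber}, and restarts from every coordinate are used for sparse PCA in \cite{kumar}. Approximate inverses of sample covariance matrices appear in \cite{clime,jm}, and martingale versions of debiasing in \cite{djm}. Our linear program is a variant of the Dantzig selector \cite{dantzig}.

\medskip\noindent\textbf{Notation:} For $M\succeq0$ let $\langle u,w\rangle_M=u^TMw$ and $\|u\|_M^2=u^TMu$. We write $\sin_M(u,w)$ for the sine of the angle between two lines in this inner product, and $\sin(u,w)$ when $M=I$. The standard basis is $e_1,\dots,e_d$, and $[d]=\{1,\dots,d\}$. Unless stated otherwise, $C$ and $c$ denote large and small positive constants that depend only on the constant $K$ of Assumption~\ref{as:tail}.

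\section{The Model and Its Applications}

We observe $n\le d$ independent copies of a pair $(x,y)\in\RR^d\times\RR^d$, with $A=\EE xx^T$ and $B=\EE yy^T\succ0$. The vectors $x$ and $y$ may be dependent in any way.

\begin{assumption}\label{as:tail}
For all $u\in\RR^d$, $\|u^Tx\|_{\psi_2}\le K\|u\|_A$ and $\|u^Ty\|_{\psi_2}\le K\|u\|_B$.
\end{assumption}

Sparse PCA is the case in which $y$ is a simulated standard normal vector. In the next two examples $B$ is unknown.

\begin{example}\label{ex:cca}
\textbf{Sparse canonical correlation analysis.} Let $(X,Y)$ be centered Gaussian with covariance $D+S$, where $D=\diag(\Sigma_x,\Sigma_y)$ and $S$ contains the blocks $\Sigma_{xy}$ and $\Sigma_{xy}^T$. Take $x=(X,Y)$ and $y=(X,-Y)$, so that $A=D+S$ and $B=D-S$. Then $v^*$ stacks the leading canonical directions, and $\mu_k=(1+\lambda_k)/(1-\lambda_k)$ for $k=1,2$. The customary pair $(S,D)$ has the same eigenvectors. The advantage of $(A,B)$ is that both quadratic forms are estimated with small relative error.
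\end{example}

Minimax rates for sparse CCA were established in \cite{gmrz,gmz}, with constants that depend on the conditioning and with residual correlations that vanish or are well separated from the leading ones. Efficient methods are given in \cite{gmz,tan,gaoma,wu}. The eigenfactor $\varphi$ is due to Ma and Li \cite{mali}, who treat the non-sparse problem with $n\gtrsim d$ under a prediction loss. Computational barriers at the scale $s^2$ are shown in \cite{gmz,laha}. In sparse regression, the computational role of conditioning is studied in \cite{kelner,lmw}. In particular, \cite{kelner} considers packings of sparse vectors in the geometry of a covariance matrix, which is the kind of object we construct for Theorem~\ref{thm:sq}.

\begin{example}
\textbf{Sparse discriminant analysis and sliced inverse regression.} From two independent labelled observations $(X,Z)$ and $(X',Z')$, form $x=X-X'$ and $y=(X-X')1\{Z=Z'\}$. Then $A=2(\Sigma_b+\Sigma_w)$, where $\Sigma_b$ and $\Sigma_w$ are the between-class and within-class covariances. If the classes are equally likely or share a covariance matrix, then $B$ is a multiple of $\Sigma_w$, so $v^*$ is Fisher's direction. Assumption~\ref{as:tail} holds for Gaussian classes whose probabilities are bounded below. Sliced inverse regression corresponds to letting $Z$ be the slice that contains the response.
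\end{example}

\section{Methodology and Algorithm}

The method takes as input a number $\bar\mu>0$, a rough guess of the scale of the top eigenvalues. Put $N=A+\bar\mu B$, $\kappa=\kappa(N)$ and $\xi=\bar\mu/\mu_1$. Multiplying $y$ by $\sqrt{\bar\mu}$, and then $x$ and $y$ by a common constant, we may assume that
\begin{equation}\label{eq:normal}
\bar\mu=1,\qquad N=A+B,\qquad \max_jN_{jj}=1,\qquad \|v^*\|_N=1.
\end{equation}
It is enough to know $\max_jN_{jj}$ up to a constant factor, because the proofs use only $N_{jj}\le1$ and $(N^{-1})_{jj}\le\kappa$. The sample diagonal of a held-out batch is accurate enough.

The vector $v^*$ minimizes $q(u)=\|u\|_B^2/\|u\|_A^2$, and the minimum is $\xi$. We split the data into six batches of size $m=\lfloor n/6\rfloor$. The symbols $\hat A,\hat B,\hat N,\hat q$ denote sample versions computed from the batch in use. Set
\[
\eta=\sqrt{\log d/m},\qquad \zeta=C_0\eta,\qquad \cG=\{1/n,2/n,\dots,1\},
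\]
where $C_0$ is a large constant. Batch 1 is used only to define the norm
\[
\tn{u}=\|u\|_{\hat N}+\zeta\|u\|_1 .
\]

\subsection{The Dual Rayleigh Flow}

Algorithm~\ref{alg:flow} tries to solve $(B-\xi'A+hh^T)\theta=\eps e_j$ in one pass over a batch. The vector $(\xi'x_tx_t^T-y_ty_t^T)\theta_t$ is a one-sample ascent direction for the Rayleigh quotient, with the value of the quotient frozen at $1/\xi'$. It is added to a dual variable $G_t$. The map from $G_t$ to the next iterate suppresses the smaller coordinates and replaces truncation.

\begin{algo}[Dual Rayleigh flow]\label{alg:flow}
\emph{Input:} a batch $(x_t,y_t)_{t\le m}$, a vector $h$, an index $j$, and $\eps,\xi'\in\cG$. Set $G_0=0$. For $t=1,\dots,m$:
\begin{enumerate}
\item $p_t(i)=\sinh(\eta G_{t-1}(i))\big/\sum_{l=1}^d\cosh(\eta G_{t-1}(l))$ for $i\in[d]$.
\item $\theta_t=p_t/\tn{p_t}$, with $\theta_t=0$ if $p_t=0$.
\item $G_t=G_{t-1}+\eps e_j-(y_ty_t^T-\xi'x_tx_t^T+hh^T)\theta_t$.
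\end{enumerate}
\emph{Output:} the iterates $\theta_1,\dots,\theta_m$ and their average $\bar\theta$.
\end{algo}

\subsection{The Estimator}

We do not know the right values of $j$, $\eps$ and $\xi'$, so we try all of them. Runs with wrong values do no harm, because their outputs are only ever evaluated on fresh data.

\begin{algo}\label{alg:main}\mbox{}
\begin{enumerate}
\item (Batch 2.) Run Algorithm~\ref{alg:flow} with $h=0$ for all $(j,\eps,\xi')\in[d]\times\cG^2$. Let $\mathcal C$ be the set of all nonzero iterates.
\item (Batch 3.) Let $\tilde v$ minimize $\hat q$ over $\mathcal C$, and set $h=\hat N\tilde v/\|\tilde v\|_{\hat N}$.
\item (Batch 4.) Run Algorithm~\ref{alg:flow} with this $h$ for all $(j,\eps,\xi')\in[d]\times\cG^2$. Let $\cT$ consist of all the averages $\bar\theta$ and of $e_1,\dots,e_d$. Define $\|g\|_\cT=\max_{\theta\in\cT}|\theta^Tg|$.
\item (Batch 5.) For a real number $\xi'$, let $w(\xi')$ solve the linear program
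\begin{equation}\label{eq:lp}
\underset{w\in\RR^d}{\text{minimize}}\ \ \|(\hat B-\xi'\hat A)w\|_\cT+\zeta\|w\|_1,\qquad\text{subject to } h^Tw=1.
\end{equation}
\item (Batch 6.) Set $\hat\xi=\min_{\xi'\in\cG}\hat q(w(\xi'))$.
\end{enumerate}
\emph{Output:} $\hat w=w(\hat\xi)$, and the vector $\hat v$ that keeps the $s$ entries of $\hat w$ of largest magnitude.
\end{algo}

The cost is $O(d^2n^4)$ operations and $n+1$ linear programs of polynomial size. Neither $\kappa$ nor $\gamma$ is an input, and $s$ is used only in the final truncation.

\section{Theoretical Results}

\begin{assumption}\label{as:mu}
The tuning parameter satisfies $\max\{\mu_2/2,\ \mu_1/n\}\le\bar\mu\le\mu_1$.
\end{assumption}

Thus $\bar\mu$ need not separate $\mu_1$ from $\mu_2$. For example, any value in $[\mu_1/2,\mu_1]$ is allowed. For such a value $\bar\mu B\preceq N\preceq3\bar\mu B$, and so $\kappa\le3\kappa(B)$.

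\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:tail} and~\ref{as:mu} hold, with the normalization \eqref{eq:normal}. Let $s$ be an integer with $\|v^*\|_1\le s\|v^*\|_\infty$, and suppose that $n\ge C\kappa s^2\log d/\gamma^2$. With probability at least $1-d^{-5}$, Algorithm~\ref{alg:main} satisfies the following.
\begin{enumerate}
\item[(i)] $\sin_N(\tilde v,v^*)\le1/4$.
\item[(ii)] Let $\tau$ be the sum of the $d-s$ smallest values of $|v_j^*|$. If $\tau\le1$, then for some $a$ with $1/2\le|a|\le2$,
\[
\|\hat w-av^*\|_\infty\le C\,\frac{\sqrt\kappa}{\gamma}\,\big(\sqrt\xi+\tau\big)\sqrt{\frac{\log d}{n}} .
\]
\item[(iii)] If $\|v^*\|_0\le s$, then
\[
\sin(\hat v,v^*)\le C\,\frac{\sqrt\kappa}{\|v^*\|_2}\cdot\frac{\sqrt\xi}{\gamma}\sqrt{\frac{s\log d}{n}} .
\]
\end{enumerate}
\end{theorem}

Nothing is assumed about the rank of $A$, the other eigenvectors, or the sparsity of any inverse. With $\bar\mu=\mu_2$, the factor $\sqrt\xi/\gamma$ equals $\sqrt{\mu_1\mu_2}/(\mu_1-\mu_2)$. This is the reciprocal of the gap used in relative perturbation theory \cite{li}.

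\subsection{Application to Sparse CCA: The Optimal Eigenfactor}

Fix $1>\lambda_1>\lambda_2\ge0$ and $\kappa_0\ge1$, and let $d$ be even. Let $\mathcal P$ be the set of centered Gaussian laws of $(X,Y)\in\RR^{d/2}\times\RR^{d/2}$ whose two largest canonical correlations are $\lambda_1$ and $\lambda_2$, and for which $\cond(D)\le\kappa_0$ and $\|v^*\|_0\le s$. Recall $\psi$ from \eqref{eq:rate}. All constants in the next theorem are absolute.

\begin{theorem}\label{thm:cca}
Suppose that $4\le s\le\sqrt d$ and $Cs\log d\le n\le d$.
\begin{enumerate}
\item[(i)] For every estimator $\check v$ there is a law in $\mathcal P$ under which $\sin(\check v,v^*)\ge c\psi$ with probability at least $1/2$.
\item[(ii)] Let $\check v$ minimize $\hat q$, computed from all the data, over $s$-sparse vectors. Under every law in $\mathcal P$, $\sin(\check v,v^*)\le C\psi$ with probability at least $1-d^{-5}$.
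\item[(iii)] The same guarantee holds for the polynomial-time estimator $\hat v$ with $\bar\mu=\mu_2$, provided that
\[
n\ge C\max\Big\{\frac{\kappa_0(1-\lambda_2)}{(\lambda_1-\lambda_2)^2}\,s^2\log d,\ \frac{1-\lambda_2}{1-\lambda_1}\Big\}.
\]
\end{enumerate}
\end{theorem}

The optimal eigenfactor for general $\Sigma_x$ and $\Sigma_y$ is therefore $\varphi$, and the covariances cost exactly $\sqrt{\kappa_0}$. The general bound in \cite{tan} has $\sqrt{(1+\lambda_1^2)(1+\lambda_2^2)}$ in the numerator. For $\lambda_1=1-\delta$ and $\lambda_2=1-2\delta$, that eigenfactor is of order $1/\delta$, whereas $\varphi$ stays bounded. In the same regime, the sample size in (iii) grows like $\kappa_0/\delta$, against $\kappa_0^2/\delta^2$ in the analysis of the semidefinite initialization.

\subsection{Necessity of the Sample Size}

Both lower bounds use Gaussian CCA with a single nonzero canonical correlation $\lambda\in(0,1/2]$. We take $\bar\mu=\mu_2=1$. Then $N$ is proportional to $D$ and $\gamma=2\lambda/(1+\lambda)\in[\lambda,2\lambda]$. The first bound shows that Theorem~\ref{thm:main}(i) cannot be improved by any estimator.

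\begin{proposition}\label{prop:weak}
Let $s\ge4$, $\kappa\ge1$ and $\kappa s^2\le\sqrt d$, with $d\ge C$ even. If $n\le c\kappa s^2\log d/\lambda^2$, then for every estimator $\check v$ there is such a model, with $\kappa(N)=\kappa$ and $\|v^*\|_1\le s\|v^*\|_\infty$, in which $\sin_N(\check v,v^*)>1/4$ with probability at least $1/2$.
\end{proposition}

Under exact sparsity the obstruction is computational. Let $\Sigma_x=\Sigma_y=\Sigma_0$ be known, and consider testing
\begin{equation}\label{eq:test}
\Sigma_{xy}=0\qquad\text{against}\qquad \Sigma_{xy}=\lambda\,\Sigma_0uu^T\Sigma_0\ \text{ for some $u$ with }\|u\|_0\le s/2,\ \|u\|_{\Sigma_0}=1.
\end{equation}
By \eqref{eq:sparseconc} in Appendix~\ref{app:cca}, the minimum of $\hat q$ over $s$-sparse vectors solves this problem with $n\ge Cs\log d/\lambda^2$, for every $\Sigma_0$. In polynomial time, $n\ge C\kappa(\Sigma_0)s^2\log d/\lambda^2$ suffices: evaluate $\hat q(\tilde v)$ on fresh data.

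A statistical query algorithm \cite{feldman} sees the distribution only through the oracle $\mathrm{VSTAT}(n)$, which models averages over $n$ observations. Given a function with values in $[0,1]$ and mean $p$, the oracle may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. Queries may be adaptive and randomized.

\begin{theorem}\label{thm:sq}
Fix $\alpha\in(0,0.88]$ and $\beta\in(0,1)$. There is $c=c(\alpha,\beta)>0$ such that the following holds for all large $s$, with $\kappa=s^\alpha$. There is a matrix $\Sigma_0$, of dimension polynomial in $s$, with constant diagonal and $\kappa(\Sigma_0)\le\kappa$, such that for all $\lambda\in(0,1/2]$ and
\[
n\le\kappa^{1-\beta}s^2/\lambda^2,
\]
every algorithm that solves \eqref{eq:test} from $\mathrm{VSTAT}(n)$ with both error probabilities at most $1/3$ makes at least $s^{c\log\log s}$ queries.
\end{theorem}

This number of queries is superpolynomial in the dimension. With $\alpha=0.88$ and constant $\lambda$, the theorem moves the barrier for sparse CCA from $s^2$ to beyond $s^{2.87}$.

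\section{Discussion}

Conditioning plays two different roles in the sparse GEP. Statistically, it multiplies the Euclidean error of sparse CCA by $\sqrt{\kappa_0}$, and it does not affect detection of an exactly sparse signal. Computationally, it multiplies the required sample size by $\kappa$.

The results have limits. Theorem~\ref{thm:sq} concerns statistical queries, its query bound is only mildly superpolynomial, and it covers $\kappa\le s^{0.88}$. It is tight for the quantity $\kappa(\cdot)$ of \eqref{eq:kappa}. The spectral condition number of the hard instance is a larger power of $\kappa$, so for $\cond(\cdot)$ it shows only that some positive power is necessary. We do not know whether the dependence on $1-\lambda_2$ in the sample size of Theorem~\ref{thm:cca}(iii) is optimal. Finally, Algorithm~\ref{alg:main} was designed for a short proof, and its grid searches make it slow. A practical version and an extension to eigenspaces remain to be found.

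\appendix

\section{Proof of Theorem~\ref{thm:main}}

We first analyze one run of the flow. We then apply the result twice, before and after deflation, and finally study the linear program.

Write $v=v^*$ and $H=B-\xi A$. Under \eqref{eq:normal} and Assumption~\ref{as:mu}, we have $1/n\le\xi\le1$ and $\mu_2\le2$. On the $k$th generalized eigenvector, the ratio of the quadratic forms of $H$ and $N$ is $(1-\xi\mu_k)/(1+\mu_k)$. This is at least $\gamma/3$ for $k\ge2$. Hence, for all $u\ne0$,
\begin{equation}\label{eq:basic}
Hv=0,\quad \|v\|_B^2\le\xi,\quad u^THu\ge\frac\gamma3\|u\|_N^2\sin_N^2(u,v),\quad \frac{\|u\|_\infty}{\sqrt\kappa}\le\|u\|_N\le\|u\|_1 .
\end{equation}
Put $r(u)=u^THu/\|u\|_N^2=(q(u)-\xi)/(1+q(u))$. Then
\begin{equation}\label{eq:rq}
r(u)\le q(u)-\xi,\qquad\text{and}\qquad q(u)-\xi\le\tfrac52r(u)\ \text{ if } r(u)\le\tfrac1{10}.
\end{equation}
The sample size condition makes $\zeta s\sqrt\kappa/\gamma$ smaller than any prescribed constant. The same is then true of $\zeta/\gamma$ and $\zeta$. Also $\zeta\ge n^{-1/2}$. We can therefore fix $\xi_0,\eps_0\in\cG$ with
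\[
|\xi_0-\xi|\le1/n\le\zeta\sqrt\xi,\qquad \frac{\gamma}{600\sqrt\kappa}\le\eps_0\le\frac{\gamma}{300\sqrt\kappa}.
\]

\subsection{Concentration}

Let $u,w$ be independent of a batch. By Bernstein's inequality for sub-exponential variables, if $C_0$ is large then with probability at least $1-d^{-20}$,
\begin{equation}\label{eq:bern}
|u^T(\hat A-A)w|\le\zeta\|u\|_A\|w\|_A,\qquad |u^T(\hat B-B)w|\le\zeta\|u\|_B\|w\|_B .
\end{equation}
By Cauchy--Schwarz, the corresponding errors of $\hat N$ and of $\hat B-\xi\hat A$ are then at most $\zeta\|u\|_N\|w\|_N$. We use \eqref{eq:bern} for the following $O(d^5)$ pairs:
\begin{itemize}
\item on batch 3, for $u\in\mathcal C$ and $w\in\{u,v,e_1,\dots,e_d\}$;
\item on batch 5, for $u\in\cT$ and $w\in\{v,e_1,\dots,e_d\}$;
\item on batch 6, for $u=w=w(\xi')$ with $\xi'\in\cG$.
\end{itemize}

We also use the matrix deviation inequality \cite{liaw,vershynin}. Let $Z$ have $m$ independent isotropic rows of sub-Gaussian norm at most $K$, and let $T$ be a bounded set with Gaussian width $\mathrm w(T)$. Then with probability at least $1-2e^{-t^2}$,
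\[
\sup_{u\in T}\big|\|Zu\|_2-\sqrt m\|u\|_2\big|\le CK^2\Big(\mathrm w(T)+t\sup_{u\in T}\|u\|_2\Big).
\]
Apply this on batch 1 to the vectors $x_t$, whitened within the range of $A$, with $T$ the image of the unit $\ell_1$ ball under $A^{1/2}$. Since $A_{jj}\le1$, this set has radius at most $1$ and width at most $\sqrt{2\log 2d}$. Do the same for the $y_t$. With probability at least $1-d^{-20}$ we obtain $|\|u\|_{\hat N}-\|u\|_N|\le\zeta\|u\|_1$ for all $u$, and so
\begin{equation}\label{eq:tn}
\max\{\|u\|_N,\ \zeta\|u\|_1\}\le\tn u\le\|u\|_N+2\zeta\|u\|_1 .
\end{equation}
In particular, all iterates $\theta_t$ and all elements of $\cT$ have $N$-norm at most one.

We argue on these events, conditioning at each step on the earlier batches. Lemma~\ref{lem:flow} below is used $d+1$ times. The total failure probability is less than $d^{-5}$.

\subsection{One Run of the Flow}

\begin{lemma}\label{lem:flow}
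Let $h$ be independent of the batch and satisfy $|h^Tu|\le3\tn u$ for all $u$. Put $M=H+hh^T$, and run Algorithm~\ref{alg:flow} with $(j,\eps_0,\xi_0)$. With probability at least $1-d^{-10}$, at least one of the following holds.
\begin{enumerate}
\item[(a)] $\|\eps_0e_j-M\bar\theta\|_\infty\le4\zeta$.
\item[(b)] Some iterate satisfies $\|\theta_t\|_N>2\zeta\|\theta_t\|_1$ and $\theta_t^TM\theta_t<(\gamma/150)\|\theta_t\|_N^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta_t=G_t-G_{t-1}$, and let $\EE_{t-1}$ denote expectation given the past. The iterate $\theta_t$ is determined by the past, so
\[
g_t:=\EE_{t-1}\Delta_t=\eps_0e_j-M\theta_t+(\xi_0-\xi)A\theta_t .
\]
We have $\|\theta_t\|_N\le1$, $N_{ii}\le1$, $|h^T\theta_t|\le3$ and $\|h\|_\infty\le9$. Hence each coordinate of $\Delta_t$ has conditional sub-exponential norm bounded by a constant that does not depend on $C_0$. Since $\eta$ is small and $e^z\le1+z+z^2e^{|z|}$,
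\begin{equation}\label{eq:mgf}
\EE_{t-1}e^{\pm\eta\Delta_t(i)}\le1\pm\eta g_t(i)+C_1\eta^2,
\end{equation}
with $C_1$ independent of $C_0$. For $Z_t=\sum_i\cosh(\eta G_t(i))$ this gives
\[
\EE_{t-1}Z_t\le Z_{t-1}\big(1+\eta p_t^Tg_t+C_1\eta^2\big)\le Z_{t-1}\exp\big(\eta p_t^Tg_t+C_1\eta^2\big).
\]
Now $Z_0=d$ and $e^{\eta\|G_m\|_\infty}\le2Z_m$. By Markov's inequality, with probability at least $1-d^{-11}$,
\[
\eta\|G_m\|_\infty\le\eta\sum_tp_t^Tg_t+C_1m\eta^2+13\log d .
\]
By \eqref{eq:mgf}, the $2d$ processes $\exp\{\pm\eta\sum_{l\le t}(\Delta_l(i)-g_l(i))-C_1t\eta^2\}$ are also supermartingales. So with probability at least $1-2d^{-12}$,
\[
\eta\Big\|G_m-\sum_tg_t\Big\|_\infty\le C_1m\eta^2+13\log d .
\]
Add these bounds and divide by $\eta m$. For $C_0\ge2C_1+26$ we get
\begin{equation}\label{eq:regret}
\Big\|\frac1m\sum_tg_t\Big\|_\infty\le\max_tp_t^Tg_t+\zeta .
\end{equation}

Suppose that (b) fails. Fix $t$ with $p_t\ne0$, and put $a=\|p_t\|_N\le\|p_t\|_1\le1$. By \eqref{eq:basic}, $\eps_0p_t(j)\le\gamma a/300$. Also $|(\xi_0-\xi)p_t^TA\theta_t|\le\zeta$. Therefore
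\[
p_t^Tg_t\le\frac{\gamma a}{300}-\frac{p_t^TMp_t}{\tn{p_t}}+\zeta .
\]
If $a\le2\zeta$, the right side is at most $2\zeta$, because $M\succeq0$. If $a>2\zeta$, then $\tn{p_t}\le2a$ by \eqref{eq:tn}, and $p_t^TMp_t\ge\gamma a^2/150$ because (b) fails. The right side is then at most $\zeta$. Thus the left side of \eqref{eq:regret} is at most $3\zeta$. Since $\|(\xi_0-\xi)A\bar\theta\|_\infty\le\zeta$, statement (a) follows.
\end{proof}

\subsection{Before Deflation: Proof of Part (i)}

Apply Lemma~\ref{lem:flow} on batch 2, with $h=0$ and with $j$ such that $|v_j|=\|v\|_\infty$. If (a) held, then $Hv=0$ would give
\[
\eps_0\|v\|_\infty=|v^T(\eps_0e_j-H\bar\theta)|\le4\zeta\|v\|_1\le4\zeta s\|v\|_\infty .
\]
This contradicts the sample size condition. So (b) holds, and by \eqref{eq:rq} some $u\in\mathcal C$ has $q(u)\le\xi+\gamma/60$. By \eqref{eq:bern}, $\hat q$ and $q$ differ on $\mathcal C$ by a factor of at most $(1+\zeta)/(1-\zeta)$. Hence
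\[
q(\tilde v)\le(1+5\zeta)(\xi+\gamma/60)\le\xi+\gamma/50 .
\]
By \eqref{eq:basic} and \eqref{eq:rq}, $\sin_N^2(\tilde v,v)\le3/50<1/16$.

\subsection{After Deflation: An Approximate Inverse}

The vector $h$ does not depend on the length of $\tilde v$, so take $\|\tilde v\|_N=1$. Choose the sign of $v$ so that $\langle\tilde v,v\rangle_N\ge0.96$. Let $\omega=\|\tilde v\|_{\hat N}$ on batch 3. By \eqref{eq:bern}, $\omega\in[0.99,1.01]$ and
\begin{equation}\label{eq:h}
|\omega h^Tu-\langle\tilde v,u\rangle_N|\le\zeta\|u\|_1\ \text{ for all }u,\qquad |\omega h^Tv-\langle\tilde v,v\rangle_N|\le\zeta .
\end{equation}
It follows that $1/2\le h^Tv\le2$, and by \eqref{eq:tn} that $|h^Tu|\le3\tn u$ for all $u$.

Apply Lemma~\ref{lem:flow} on batch 4 for each $j\in[d]$. We claim that (b) is now impossible. Let $\theta$ be as in (b), rescaled so that $\|\theta\|_N=1$. Then $\zeta\|\theta\|_1<1/2$, and $\sin_N^2(\theta,v)<1/50$ by \eqref{eq:basic}. Together with $\sin_N(\tilde v,v)\le1/4$, this gives $|\langle\tilde v,\theta\rangle_N|\ge0.9$. By \eqref{eq:h}, $|h^T\theta|\ge0.39$. This contradicts $(h^T\theta)^2\le\theta^TM\theta<1/150$.

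So for each $j$ there is $\theta^{(j)}\in\cT$ with $\|\eps_0e_j-(H+hh^T)\theta^{(j)}\|_\infty\le4\zeta$. Taking inner products with $z$, we obtain
\begin{equation}\label{eq:ident}
\eps_0\|z\|_\infty\le\|Hz\|_\cT+4\zeta\|z\|_1\qquad\text{whenever }h^Tz=0 .
\end{equation}

\subsection{The Linear Program: Proof of Parts (ii) and (iii)}

Let $w^*=v/(h^Tv)$, which is feasible for \eqref{eq:lp}. Put $\nu=\sqrt\xi+\tau\le2$.

\begin{lemma}\label{lem:lp}
Let $\delta=|\xi'-\xi|\le L\zeta$, where $4(5+2L)\zeta s\le\eps_0$. Put $z=w(\xi')-w^*$ and $E=16(\zeta\nu+\delta)$. Then
\[
\zeta\|z\|_1\le E,\qquad \|Hz\|_\infty\le(1+2L)E,\qquad \eps_0\|z\|_\infty\le(5+2L)E .
\]
\end{lemma}

\begin{proof}
Let $\hat H=\hat B-\xi'\hat A$ on batch 5, and $\Phi=\|\hat Hz\|_\cT+\zeta\|z\|_1$. For $\theta\in\cT$ and $i\in[d]$, \eqref{eq:basic} and \eqref{eq:bern} give
\[
|\theta^T(\hat H-H)e_i|\le\zeta+2\delta,\qquad
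|\theta^T\hat Hv|\le\zeta\big(\|v\|_B+\xi\|v\|_A\big)+2\delta\le2\zeta\sqrt\xi+2\delta .
\]
The first bound implies $\|Hz\|_\infty\le\|Hz\|_\cT\le(1+2L)\Phi$. Since $h^Tz=0$, \eqref{eq:ident} then gives $\eps_0\|z\|_\infty\le(5+2L)\Phi$. It remains to show that $\Phi\le E$.

For real numbers, $|a+b|-|a|\ge|b|-2\min\{|a|,|b|\}$. Treating the $s$ largest entries of $w^*$ separately from the others,
\[
\|w^*+z\|_1-\|w^*\|_1\ge\|z\|_1-2s\|z\|_\infty-4\tau .
\]
Comparing the objective in \eqref{eq:lp} at $w^*+z$ and at $w^*$ therefore yields
\[
\Phi\le2\|\hat Hw^*\|_\cT+4\zeta\tau+2\zeta s\|z\|_\infty\le8\zeta\sqrt\xi+8\delta+4\zeta\tau+\Phi/2 .
\]
Hence $\Phi\le E$.
\end{proof}

First apply Lemma~\ref{lem:lp} with $\xi'=\xi_0$ and $L=1$. Here $E\le32\zeta\nu$. For $w=w(\xi_0)$,
\[
w^THw=z^THz\le\|z\|_1\|Hz\|_\infty\le3E^2/\zeta\le C\zeta\nu^2 .
\]
By \eqref{eq:h} and $h^Tw=1$, we have $\|w\|_N\ge\langle\tilde v,w^*+z\rangle_N\ge\omega-2\zeta-\zeta\|z\|_1\ge1/2$. So \eqref{eq:rq} gives $q(w)\le\xi+C\zeta\nu^2$. On the other hand, $q\ge\xi$ everywhere. By \eqref{eq:bern} on batch 6 and $\xi\le\nu^2$,
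\[
|\hat\xi-\xi|\le C_2\zeta\nu^2\le2C_2\zeta\nu
\]
for an absolute constant $C_2$.

On our event, Lemma~\ref{lem:lp} holds simultaneously for all $\xi'$. Apply it again with $\xi'=\hat\xi$ and $L=4C_2$, which the sample size condition permits. We get $\|\hat w-w^*\|_\infty\le C\zeta\nu/\eps_0$. This is part (ii), with $a=1/(h^Tv)$.

For part (iii), we have $\tau=0$. Let $b=\|\hat w-w^*\|_\infty$. If truncation removes an index $i$ in the support of $w^*$, then it keeps an index outside the support. Hence $|\hat w_i|\le b$ and $|w_i^*|\le2b$. So $\hat v-w^*$ has at most $2s$ nonzero entries, each of magnitude at most $2b$. The claim follows from $\sin(\hat v,v)\le\|\hat v-w^*\|_2/\|w^*\|_2$ and $\|w^*\|_2\ge\|v\|_2/2$. \qed

\section{Proofs of Theorem~\ref{thm:cca} and Proposition~\ref{prop:weak}}\label{app:cca}

\subsection{Upper Bounds}

Take $\bar\mu=\mu_2$ in Example~\ref{ex:cca}. Then $A+\mu_2B$ is proportional to $D-\lambda_2S$. We normalize as in \eqref{eq:normal} and rescale $D$ and $S$ so that $N=D-\lambda_2S$. The generalized eigenvalues of $(S,D)$ lie in $[-\lambda_1,\lambda_1]$, and $Sv=\lambda_1Dv$. Hence
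\begin{equation}\label{eq:ND}
N\succeq(1-\lambda_1\lambda_2)D,\qquad 1=\|v\|_N^2=(1-\lambda_1\lambda_2)\|v\|_D^2 .
\end{equation}
Direct calculation gives
\[
\xi=\frac{(1+\lambda_2)(1-\lambda_1)}{(1-\lambda_2)(1+\lambda_1)},\qquad
\gamma=1-\xi=\frac{2(\lambda_1-\lambda_2)}{(1+\lambda_1)(1-\lambda_2)},\qquad
\frac{\sqrt\xi}{\gamma}=\frac\varphi2 .
\]

\textbf{Part (iii).} By \eqref{eq:ND}, $\kappa\le[(1-\lambda_1\lambda_2)\lambda_{\min}(D)]^{-1}$ and $\|v\|_2^{-2}\le(1-\lambda_1\lambda_2)\lambda_{\max}(D)$. Thus $\kappa/\|v\|_2^2\le\kappa_0$. The matrices $D$ and $N$ have the same diagonal, so $\lambda_{\max}(D)\ge1$ and $\kappa\le\kappa_0/(1-\lambda_2)$. Therefore
\[
\kappa/\gamma^2\le\kappa_0(1-\lambda_2)/(\lambda_1-\lambda_2)^2 .
\]
The second term in the condition on $n$ ensures that $\xi\ge1/n$. Theorem~\ref{thm:main}(iii) now gives the result.

\textbf{Part (ii).} Let $\rho=C_3\sqrt{s\log d/n}$. The sample covariance of $n$ standard normal vectors in $\RR^k$ is within $C\sqrt{(k+t)/n}$ of the identity in spectral norm with probability at least $1-2e^{-t}$, provided that $k+t\le n$ \cite[Theorem 4.6.1]{vershynin}. Whiten on each set of $2s$ coordinates and take a union bound. With probability at least $1-d^{-5}$,
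\begin{equation}\label{eq:sparseconc}
|u^T(\hat A-A)w|\le\rho\|u\|_A\|w\|_A,\qquad |u^T(\hat B-B)w|\le\rho\|u\|_B\|w\|_B
\end{equation}
for all $u,w$ supported on a common set of size $2s$.

Suppose first that $\rho\le c_1\gamma$, where $c_1$ is a small constant. Let $\xi'=\hat q(v)$, so that $|\xi'-\xi|\le3\rho\xi$, and let $\hat H=\hat B-\xi'\hat A$. Then $v^T\hat Hv=0$ and $\check v^T\hat H\check v\le0$. Write $\check v=av+z$ with $\langle z,v\rangle_N=0$. Then also $z^TAv=z^TBv=0$. By \eqref{eq:basic} and \eqref{eq:sparseconc},
\[
(\gamma/3-C\rho)\|z\|_N^2\le z^T\hat Hz\le2|a|\,|z^T\hat Hv|\le6|a|\rho\sqrt\xi\,\|z\|_N .
\]
So $\|z\|_N\le C|a|\rho\varphi$, and in particular $a\ne0$. By \eqref{eq:ND},
\[
\sin(\check v,v)\le\frac{\|z\|_2}{\|av\|_2}\le\sqrt{\kappa_0}\,\frac{\|z\|_D}{\|av\|_D}\le\sqrt{\kappa_0}\,\frac{\|z\|_N}{|a|}\le C\sqrt{\kappa_0}\,\varphi\rho .
\]
Now suppose that $\rho>c_1\gamma$. Since $n\ge Cs\log d$, we may assume $\rho\le c_1/2$. Then $\gamma<1/2<\xi$, and $\varphi\rho\ge\rho/\gamma>c_1$. So $\psi$ is bounded below by a constant, and the claim is trivial. \qed

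\subsection{Lower Bounds}

Let $1\le k\le\sqrt d$. A random $k$-subset of $[d/2-1]$ meets a given one in more than $k/2$ points with probability at most $(C/\sqrt d)^{k/2}$. Greedy selection therefore gives $\exp(ck\log d)$ subsets whose pairwise intersections have size at most $k/2$. Let $\mathcal B$ be the set of their indicator vectors divided by $\sqrt k$. For $b\in\mathcal B$, $t\in(0,1)$ and a positive diagonal matrix $\Lambda$, put
\[
a_b=(\sqrt{1-t^2},\,tb)\in\RR^{d/2},\qquad \Sigma_x=\Sigma_y=\Lambda,\qquad
\Sigma_{xy}=\Lambda^{1/2}\big[\lambda_2I+(\lambda_1-\lambda_2)a_ba_b^T\big]\Lambda^{1/2}.
\]
The two largest canonical correlations are $\lambda_1$ and $\lambda_2$. The vector $v^*$ is proportional to $(u_b,u_b)$, where $u_b=\Lambda^{-1/2}a_b$.

The vectors $\Lambda^{-1/2}(X\pm Y)/\sqrt2$ are independent, with covariances $(1\pm\lambda_2)I\pm(\lambda_1-\lambda_2)a_ba_b^T$. For unit vectors $a,a'$ and $\vartheta>-1$, the Kullback--Leibler divergence between $\mathcal N(0,I+\vartheta aa^T)$ and $\mathcal N(0,I+\vartheta a'a'^T)$ is $\vartheta^2\sin^2(a,a')/[2(1+\vartheta)]$. Adding the two contributions, the divergence per observation between two of our models is
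\[
\frac{1+\lambda_1\lambda_2}{\varphi^2}\sin^2(a_b,a_{b'})\le\frac{4t^2}{\varphi^2}.
\]
By Fano's inequality, if
\begin{equation}\label{eq:fano}
nt^2\le c\,\varphi^2k\log d,
\end{equation}
then every estimator of $b$ errs with probability at least $1/2$ for some $b\in\mathcal B$. The sine of the angle is a metric on lines, so it remains to separate the vectors $v^*$.

\textbf{Theorem~\ref{thm:cca}(i).} Take $k=\lfloor s/2\rfloor-1$, $\Lambda=\diag(1,\kappa_0^{-1},\dots,\kappa_0^{-1})$ and $t=c\psi/\sqrt{\kappa_0}$. The models belong to $\mathcal P$, and \eqref{eq:fano} holds. The vectors $u_b=(\sqrt{1-t^2},\sqrt{\kappa_0}\,tb)$ have nonnegative entries and a common squared norm at most $2$. So for $b\ne b'$,
\[
\sin^2(u_b,u_{b'})\ge\frac{\|u_b-u_{b'}\|_2^2}{2\|u_b\|_2^2}\ge\frac{\kappa_0t^2}{4}=\frac{c^2\psi^2}{4}.
\]

\textbf{Proposition~\ref{prop:weak}.} Take $\lambda_1=\lambda$, $\lambda_2=0$, $k=\lfloor\kappa s^2/16\rfloor$, $t^2=1/2$ and $\Lambda=\diag(\kappa^{-1},1,\dots,1)$. Then $\varphi^2\ge3/(4\lambda^2)$, so \eqref{eq:fano} holds. The vector $u_b$ is proportional to $(\sqrt\kappa,b)$, and hence $\|v^*\|_1/\|v^*\|_\infty=2(1+\sqrt{k/\kappa})\le s$. The $N$-angle between two targets is the Euclidean angle between $a_b$ and $a_{b'}$. Its cosine lies in $[0,3/4]$, so its sine exceeds $1/2$. \qed

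\section{Proof of Theorem~\ref{thm:sq}}

We construct many sparse vectors whose correlations in the geometry of $\Sigma_0$ are about $1/(s\sqrt\kappa)$. For the identity matrix, a single shared coordinate already gives correlation of order $1/s$. Constants in this appendix may depend on $\alpha$ and $\beta$.

\subsection{The Construction}

Fix an integer $b\ge4$, and then $\delta\in(0,1)$, such that $\delta':=\delta\log b+b^{-1}\log(eb)\le\beta/16$. Let
\[
L=\Big\lfloor\frac{\log(\kappa-1)}{2\log(e/2)}\Big\rfloor,\qquad R=\lfloor s/2^{L+1}\rfloor .
\]
Then $L$ is of order $\log s$. Since $\log2/(2\log(e/2))<1.13$ and $1.13\alpha<1$, we have $2^L=o(s)$. So $R\ge s/2^{L+2}$ for large $s$.

Let $F$ be the matrix with rows indexed by the $L$-subsets $T$ of $[bL]$, columns indexed by $\sigma\in\{\pm1\}^{bL}$, and entries
\[
F_{T,\sigma}=\binom{bL}{L}^{-1/2}\prod_{i\in T}\sigma_i .
\]
Its columns are unit vectors. Thus $\Gamma=F^TF+(\kappa-1)^{-1}I$ has constant diagonal and $\kappa(\Gamma)\le\kappa$. Let $\Sigma_0$ be block diagonal, with $R$ groups of $s^2$ copies of $\Gamma$. Its dimension is $Rs^22^{bL}\le s^{b+3}$.

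Let $\pi$ be a partition of $[bL]$ into blocks $\pi_1,\dots,\pi_L$ of size $b$. For $\epsilon\in\{\pm1\}^L$, let $\sigma(\pi,\epsilon)$ be the sign vector equal to $\epsilon_l$ on $\pi_l$. Following the polarization identity, define the $2^L$-sparse vector
\[
g_\pi=2^{-L}\sum_{\epsilon\in\{\pm1\}^L}\Big(\prod_{l=1}^L\epsilon_l\Big)e_{\sigma(\pi,\epsilon)} .
\]
The entry $(Fg_\pi)_T$ equals $\binom{bL}{L}^{-1/2}$ if every $|T\cap\pi_l|$ is odd, and zero otherwise. Since $|T|=L$, the first case occurs exactly when $T$ is a transversal of $\pi$, meaning that it has one point in each block. Therefore
\begin{equation}\label{eq:F}
\|Fg_\pi\|_2^2=b^L\Big/\binom{bL}{L}\ge e^{-L},\qquad
\frac{\langle Fg_\pi,Fg_{\pi'}\rangle}{\|Fg_\pi\|_2^2}=\frac{P(\pi,\pi')}{b^L},
\end{equation}
where $P(\pi,\pi')$ is the number of common transversals.

To draw $u$, choose $\pi$ uniformly. In each of the $R$ groups, choose one copy of $\Gamma$ uniformly and independently, and place $g_\pi$ on its coordinates. Then normalize so that $\|u\|_{\Sigma_0}=1$. We have $\|u\|_0=R2^L\le s/2$.

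\begin{lemma}\label{lem:overlap}
For large $s$, two independent draws satisfy $\langle u,u'\rangle_{\Sigma_0}^2\le\kappa^{-1+\beta/2}s^{-2}$, except with probability $\varpi\le s^{-c\log\log s}$.
\end{lemma}

\begin{proof}
Call a block of $\pi$ bad if two of its points lie in one block of $\pi'$. Fix $\pi'$, and generate $\pi$ by placing the points in $L$ rows of $b$ positions at random. Let $k=\lceil\delta L\rceil$. Specify $k$ rows and two positions in each. The probability that each of these $k$ pairs falls within a block of $\pi'$ is at most $[b/(bL-2k)]^k\le(2/L)^k$. So the probability of $k$ or more bad blocks is at most
\[
2^Lb^{2k}(2/L)^k\le e^{-cL\log L}.
\]
Let $J$ be the number of groups in which the two draws choose the same copy. Then $\Pr(J\ge L)\le(R/s^2)^L\le s^{-L}$. Assume from now on that at most $\delta L$ blocks are bad and that $J\le L$.

Form the $b$-regular bipartite multigraph whose vertices are the blocks of $\pi$ and of $\pi'$, with one edge for each point of $[bL]$. The common transversals are its perfect matchings. There are at most $b^{\delta L}$ ways to choose the edges at the bad blocks, and the remaining graph is simple. By Br\`egman's theorem \cite{bregman}, a simple bipartite graph with left degrees $r_i\ge1$ has at most $\prod_i(r_i!)^{1/r_i}$ perfect matchings. The function $(r!)^{1/r}$ is increasing, and $b!\le eb(b/e)^b$. Hence
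\[
P(\pi,\pi')/b^L\le b^{\delta L}(b!)^{L/b}b^{-L}\le e^{-L+\delta'L}.
\]

A point in the supports of both $g_\pi$ and $g_{\pi'}$ is a sign vector that is constant on each connected component of the multigraph. A component with no bad block contains at least $b$ blocks of $\pi'$. So there are at most $(\delta+1/b)L\le\delta'L$ components, and $|\langle g_\pi,g_{\pi'}\rangle|\le4^{-L}e^{\delta'L}$.

Now use \eqref{eq:F}, $\|g_\pi\|_\Gamma\ge\|Fg_\pi\|_2$ and $\kappa-1\ge(e/2)^{2L}$. We obtain
\[
|\langle u,u'\rangle_{\Sigma_0}|\le\frac JR\Big(e^{-L+\delta'L}+\frac{e^L4^{-L}e^{\delta'L}}{\kappa-1}\Big)
\le\frac{2L}{R}e^{-L+\delta'L}\le\frac{8L}{s}\Big(\frac2e\Big)^Le^{\delta'L}.
\]
Finally, $(2/e)^L\le C\kappa^{-1/2}$ and $e^{\delta'L}\le\kappa^{2\delta'}\le\kappa^{\beta/8}$. Since $8CL\le\kappa^{\beta/8}$ for large $s$, the lemma follows.
\end{proof}

\subsection{From Small Correlations to Many Queries}

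This step is the average correlation argument of \cite{feldman}. Let $P_0$ be the null law in \eqref{eq:test}, let $P_u$ be the alternative, and let $\ell_u=dP_u/dP_0$. Under $P_u$, the vectors $\Sigma_0^{-1/2}(X\pm Y)/\sqrt2$ are independent with covariances $I\pm\lambda aa^T$, where $a=\Sigma_0^{1/2}u$. A Gaussian integral shows that each contributes a factor $(1-\lambda^2\langle u,u'\rangle_{\Sigma_0}^2)^{-1/2}$ to $\EE_0\ell_u\ell_{u'}$. Thus
\begin{equation}\label{eq:chi}
\EE_0(\ell_u-1)(\ell_{u'}-1)\le2\lambda^2\langle u,u'\rangle_{\Sigma_0}^2 .
\end{equation}

Fix a query $f$, with means $p_0$ under $P_0$ and $p_u$ under $P_u$. Say that $f$ excludes $u$ if $p_0$ is not a valid answer under $P_u$. All the laws are mutually absolutely continuous, so nothing is excluded when $p_0\in\{0,1\}$. Assume that $0<p_0<1$. If $f$ excludes $u$, then
\[
p_0(1-p_0)\le p_u(1-p_u)+|p_u-p_0|\le2n(p_u-p_0)^2 .
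\]
Let $U$ be the set of excluded $u$ with $p_u>p_0$, and suppose that a random draw lies in $U$ with probability $\chi>0$. Average $p_u-p_0=\EE_0(f-p_0)(\ell_u-1)$ over $U$. By Cauchy--Schwarz, $\mathrm{Var}_0(f)\le p_0(1-p_0)$, \eqref{eq:chi} and Lemma~\ref{lem:overlap},
\[
\frac1{2n}\le\EE_0\big(\EE[\ell_u-1\mid u\in U]\big)^2\le2\lambda^2\Big(\frac{\kappa^{-1+\beta/2}}{s^2}+\frac{\varpi}{\chi^2}\Big).
\]
Since $n\lambda^2\le\kappa^{1-\beta}s^2$, the first term on the right contributes at most $1/(4n)$ for large $s$. Hence $\chi^2\le8n\lambda^2\varpi\le8s^3\varpi$. The case $p_u<p_0$ is symmetric. So one query excludes a random $u$ with probability at most $2\sqrt{8s^3\varpi}\le s^{-c'\log\log s}$.

Fix the internal randomness of an algorithm that makes at most $Q$ queries. Let the oracle answer with the null mean whenever that answer is valid. Unless one of the $Q$ queries made under $P_0$ excludes $u$, the algorithm gives the same output under $P_u$ as under $P_0$. Averaging over $u$ and the internal randomness, the two error probabilities sum to at least $1-Qs^{-c'\log\log s}$. If both are at most $1/3$, then $Q\ge s^{c'\log\log s}/3$. \qed

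\end{document}
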